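\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dR}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\az}{\mathfrak a}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A two-thirds law for Markov games with frequent actions and
incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum games in which one player privately observes a Markov
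chain and the stages are $1/n$ apart, and we ask by how much the value exceeds
its limit. We treat the case where, in the limit, the optimal belief jumps
between the vertices of a simplex. Under nondegeneracy assumptions, and for
priors in this simplex, the excess multiplied by $n^{2/3}$ converges. For every
number of states, the limit is positive on an open set of games. For an
irreducible two-state chain, the assumptions hold for almost every payoff
function whose non-revealing value lies strictly below its concavification at
the invariant measure. The limit is then given explicitly by the first zero of
the Airy function. The same expansion holds for the undiscounted value.
\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 60J27, 33C10

\section{Introduction}

This paper belongs to the literature on zero-sum games in which one player
privately observes a changing state, see Renault (2006), H\"orner, Rosenberg,
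Solan and Vieille (2010), and P\k{e}ski and Toikka (2017). The value of such a
game is rarely known. Even Renault's example with two states and two actions
has been solved only for some transition probabilities, see Bressaud and Quas
(2017).

Cardaliaguet, Rainer, Rosenberg and Vieille (2016), henceforth CRRV, let the
state evolve in continuous time and place the stages $1/n$ apart. They show
that the value $\tilde v_n$ converges to the value $v$ of an optimization
problem over belief processes. The limit has been studied further by Gensbittel
(2019), and computed for two states by Ashkenazi-Golan, Rainer and Solan
(2020). In the basic two-state situation solved by CRRV, the optimal belief
takes two values only. The informed player holds it at one of them, against the
drift of the chain, until a rare signal sends it to the other one. In the
meantime he earns what an uninformed player would earn.

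We ask how much more he can earn while the belief is being held, when $n$ is
large but finite. The proof of CRRV gives $\tilde v_n\le v+O(n^{-1/2})$, and we
know of no sharper result for this situation. When the state is fixed, as in
Aumann and Maschler (1995), the error term is a classical subject. Zamir (1972)
found games in which it has order $n^{-1/2}$, $(\ln n)/n$ and $1/n$. Mertens
and Zamir (1976) and De Meyer (1996) expressed it through the normal
distribution in some games whose non-revealing value vanishes identically. See
also Sandomirskiy (2018) and Chapter V of Mertens, Sorin and Zamir (2015).

We work with any number of states, in games where the limit optimal belief
jumps between the vertices of a simplex. Under nondegeneracy assumptions, we
prove that $n^{2/3}(\tilde v_n-v)$ converges on this simplex, and we
characterize the limit by one local problem at each vertex. The limit is
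positive as soon as the non-revealing value is smooth at one interior vertex,
which happens on an open set of games. The expansion is uniform for bounded
discount rates. It therefore also gives the first correction to Renault's
undiscounted value when transitions are slow.

With two states we go further. The assumptions hold for almost every payoff
function whose non-revealing value lies strictly below its concavification at
the invariant measure. The local problem is solved by the Airy function, whose
first zero gives the constant. Under any strategy that is optimal up to
$o(n^{-2/3})$, the belief fluctuates around each smooth vertex at scale
$n^{-1/3}$, with an explicit law. We do not treat priors outside the simplex in
the discounted game, and we claim no genericity beyond two states.

Several ideas come from elsewhere. The exponent $2/3$, and the reduction of a
correction term to an ergodic problem, are familiar from portfolio choice with
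small transaction costs, see Jane\v{c}ek and Shreve (2004) and Soner and Touzi
(2013). We pass to the limit with test functions, as in Barles and Souganidis
(1991). Taking the slope of the value as a new variable is De Meyer's (1996)
duality idea. The squared Airy density that appears below is the stationary
law of the diffusion of Ferrari and Spohn (2005).

Section \ref{sec:model} contains the model and the main theorem. Section
\ref{sec:ex} treats two-state games and gives examples. The main theorem is
proved in Section \ref{sec:proof}, and Section \ref{sec:law} deals with the
fluctuations of the belief. Two technical proofs are left to the appendix.

\section{Model and main result}\label{sec:model}

\subsection{Model}

The state set $S$ has $d+1\ge2$ elements, the action sets $A$ and $B$ are
finite, and $g:S\times A\times B\to\dR$ is the payoff of player 1. We extend
$g$ multilinearly to $\dR^S\times\dR^A\times\dR^B$. The state $(s_t)_{t\ge0}$
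is a Markov chain with generator $R$ and initial law $p\in\Delta(S)$. Its law
at time $t$ is $p^*_t=e^{tR^\top}p$.

Stage $k\ge0$ of the game $G_n(p)$ is played at time $k/n$. Player 1 knows the
states at the current and past stages. Player 2 only sees the past actions of
player 1. Given a discount rate $r>0$, stage $k$ has weight
$\lambda(1-\lambda)^k$, where $\lambda=1-e^{-r/n}$. The value is
$\tilde v_n(p)$. It is the same whether or not player 1 sees the actions of
player 2, and we assume that he does not.

Let $u(p)$ be the value of the matrix game $\Gamma(p)$ with payoffs
$g(p,a,b)$, and let $\cav u$ be the concavification of $u$. By Theorem 1 in
CRRV, $\tilde v_n(p)$ converges to
\[
v(p)=\max\ \E\int_0^\infty re^{-rt}u(p_t)\,dt .
\]
The maximum is over c\`adl\`ag processes in $\Delta(S)$ such that $\E[p_0]=p$
and $e^{-tR^\top}p_t$ is a martingale.

We shall use the following facts on matrix games, see Bohnenblust, Karlin and
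Shapley (1950) and Mills (1956).
\begin{description}
\item[M1] The matrices with a unique pair of optimal strategies form a dense
open set. On this set, the two supports have the same size, consist of all pure
best replies, and are locally constant. The optimal strategies and the value
are analytic there.
\item[M2] At any matrix, the derivative of the value in the direction $E$ is
$\max_x\min_y x^\top Ey$, where $x$ and $y$ range over the optimal strategies.
\end{description}

\subsection{Results}

We make three assumptions.
\begin{description}
\item[A1] There is a linear form $\ell$ on $\dR^S$ such that $u\le\ell$ on
$\Delta(S)$, with equality exactly at $d+1$ affinely independent points
$q_0,\dots,q_d$.
\item[A2] Each $q_i$ is smooth or sharp. It is \emph{smooth} if it lies in the
relative interior of $\Delta(S)$, the game $\Gamma(q_i)$ has a unique optimal
pair $(x_i,y_i)$, and the Hessian of $u$ at $q_i$ is negative definite on the
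tangent space. It is \emph{sharp} if, for some $c>0$, one has
$\ell(p)-u(p)\ge c|p-q_i|$ for all $p\in\Delta(S)$ near $q_i$.
\item[A3] For each $i$, one has $R^\top q_i=\sum_{j\ne i}Q_{ij}(q_j-q_i)$ with
all $Q_{ij}>0$.
\end{description}
Let $F$ be the simplex with vertices $q_i$, and let $\alpha_i(p)$ be the
barycentric coordinates of $p$. By {\bf A3}, the flow $p\mapsto p^*_t$ acts on
these coordinates as the semigroup with rates $Q_{ij}$. Hence it leaves $F$
invariant, and converges to a point $p^*_\infty$ in the interior of $F$. In
particular $R$ is irreducible. For $p\in F$, the Markov chain on
$\{q_0,\dots,q_d\}$ with rates $Q_{ij}$ and initial law $(\alpha_i(p))$ is an
admissible belief process along which $u=\ell$. It is thus optimal, and
\[
v(p)=\int_0^\infty re^{-rt}\ell(p^*_t)\,dt\qquad(p\in F).
\]
For two states, this is the situation of Lemma 3 in CRRV.

We next define the local problem. Let $K$ and $\Sigma$ be positive definite
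$d\times d$ matrices, and let $Q\in(0,\infty)^d$. For a positive semidefinite
matrix $N$, set $J(N)=\frac12\tr(\Sigma N^{-1})$, with $J(N)=+\infty$ if $N$ is
singular. By Alexandrov's theorem, a concave function $w:\dR^d\to\dR$ has a
second order expansion at almost every point. At such a point, we set
\[
H[w](z)=J(-D^2w(z))+\la Q,Dw(z)\ra-\tfrac12\la Kz,z\ra .
\]
Finally,
\begin{equation}\label{cell}
\Lambda(K,\Sigma,Q)=\inf_w\ \esssup_{z\in\dR^d}H[w](z),
\end{equation}
where $w$ ranges over the concave functions that are nondecreasing in each
coordinate. This number is positive and finite by Lemma \ref{lem:cell} below.

For $z=(z_j)_{j\ne i}\in\dR^d$, write $E_iz=\sum_{j\ne i}z_j(q_j-q_i)$, and let
$Q_i=(Q_{ij})_{j\neq i}$. If $q_i$ is smooth, let $K_i$ be the Hessian of
$z\mapsto-u(q_i+E_iz)$ at $0$, and define $\theta_i(a)\in\dR^d$ and $\Sigma_i$
by
\[
\la\theta_i(a),z\ra=g(E_iz,a,y_i)-\ell(E_iz),\qquad
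\Sigma_i=\sum_{a\in A}x_i(a)\,\theta_i(a)\theta_i(a)^\top .
\]
Since $u-\ell$ is maximal at $q_i$, {\bf M2} gives
$\sum_ax_i(a)\theta_i(a)=0$. Moreover, $\Sigma_i$ is positive definite. Indeed,
let $p=q_i+E_iz$ with $z$ small, and let $x$ be optimal in $\Gamma(p)$. By
{\bf M1}, $x$ has the same support as $x_i$, and
\[
(u-\ell)(p)=g(p,x,y_i)-\ell(p)=\sum_ax(a)\la\theta_i(a),z\ra .
\]
If $\Sigma_iz=0$, the right-hand side vanishes, and $z=0$ by {\bf A1}.

Let $\gamma$ be the affine function on $\Delta(S)$ such that
\[
\gamma(q_i)=\Lambda(K_i,\Sigma_i,Q_i)\ \text{ if $q_i$ is smooth},\qquad
\gamma(q_i)=0\ \text{ if $q_i$ is sharp}.
\]

\begin{theorem}\label{th:main}
Assume {\bf A1}--{\bf A3}, and let $r_0>0$. As $n\to\infty$,
\begin{equation}\label{expansion}
\tilde v_n(p)=v(p)+n^{-2/3}\int_0^\infty re^{-rt}\gamma(p^*_t)\,dt+o(n^{-2/3}),
\end{equation}
uniformly in $p\in F$ and $r\in(0,r_0]$.
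\end{theorem}

We denote the integral in \eqref{expansion} by $\bar\gamma(p)$. Since $p^*_t$
is interior to $F$ for $t>0$, it is positive if and only if at least one vertex
is smooth.

Here is an informal account of the exponent. Suppose that near a smooth vertex,
player 1 correlates his action with the state so as to move the belief by about
$h$ at each stage. This earns him an amount of order $h$. It also makes the
belief diffuse, with variance $nh^2$ per unit of time. He can push the belief
outwards as fast as he wishes, by using the rare signals that send it to other
vertices. But only the drift of the chain brings it back. The belief therefore
spreads over a distance $nh^2$, at a cost of order $(nh^2)^2$. The best choice
is $h\approx n^{-2/3}$, and the spread is then $n^{-1/3}$. The three terms of
$H$ stand for the gain, the drift and the cost. The monotonicity of $w$
reflects the fact that outward pushes are free.

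Renault (2006) proved that the game with transition matrix $e^{R/n}$ has a
uniform value. This value $v_n^\infty$ is the limit of $\tilde v_n(p)$ as
$r\to0$. It does not depend on $p$, since the chain is irreducible and
aperiodic. We take $p=p^*_\infty$ in Theorem \ref{th:main} and let $r\to0$.

\begin{corollary}\label{cor}
Under {\bf A1}--{\bf A3}, one has
$v_n^\infty=\cav u(p^*_\infty)+\gamma(p^*_\infty)\,n^{-2/3}+o(n^{-2/3})$.
\end{corollary}

We end this section with the properties of \eqref{cell} that we need. Call
$W:\dR^d\to\dR$ \emph{regular} if it is of class $C^2$, its Hessian is
everywhere negative definite, and its first partial derivatives lie between two
positive constants. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:cell}
\begin{itemize}
\item[(i)] Let $w$ be concave and nondecreasing, let $\phi$ be bounded and
continuous, and assume that $H[w]\le\phi$ a.e. For every $\eta>0$ there is a
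regular $W$ such that $H[W]\le\phi+\eta$ everywhere and $W(z)-\eta|z|$ is
bounded above.
\item[(ii)] One has $0<\Lambda(K,\Sigma,Q)<\infty$, and
$\Lambda(\tau K,\Sigma,Q)=\tau^{-1/3}\Lambda(K,\Sigma,Q)$ for $\tau>0$.
\end{itemize}
\end{lemma}

\section{Examples and Applications}\label{sec:ex}

We first compute $\gamma$ for two states, and show that our assumptions are
then generic. We next work out a small game. We finally give a robust example
with any number of states.

\subsection{Two-state games}

Let $\Ai$ be the Airy function, which solves $\Ai''(t)=t\Ai(t)$ and vanishes at
$+\infty$. Its largest zero is $-\az$, where $\az=2.338\ldots$

\begin{lemma}\label{lem:airy}
If $d=1$, then $\Lambda(K,\Sigma,Q)=\az\,\bigl(\Sigma^2Q^2/2K\bigr)^{1/3}$.
Moreover, there is a $C^\infty$ function $w_*$ with $w_*'>0$, $w_*''<0$ and
$H[w_*]\equiv\Lambda(K,\Sigma,Q)$.
\end{lemma}

\begin{proof}
Define $L>0$ by $QL^3=\Sigma^2/2K$. For $y>0$, set
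\[
\varphi(y)=\Ai(y/L-\az),\qquad
\zeta(y)=\frac{\Sigma}{K}\,\frac{\varphi'(y)}{\varphi(y)} .
\]
One checks by differentiation that $\Ai'(t)^2-t\Ai(t)^2=\int_t^\infty\Ai^2$.
This gives
\begin{equation}\label{airyid}
-\frac\Sigma2\,\varphi(y)^2\zeta'(y)=Q\int_y^\infty\varphi^2>0 .
\end{equation}
Since $\zeta(0+)=+\infty$ and $\zeta(+\infty)=-\infty$, the map $\zeta$ is a
decreasing diffeomorphism from $(0,\infty)$ onto $\dR$. Let $w_*$ be a
primitive of its inverse. At $z=\zeta(y)$,
\[
H[w_*](z)=-\frac\Sigma2\zeta'(y)+Qy-\frac K2\zeta(y)^2
=Qy-QL^3\,\frac{\varphi''(y)}{\varphi(y)}=\az QL .
\]
Hence $\Lambda\le\az QL$, which is the announced number.

Conversely, let $W$ be regular. The function $W'-w_*'$ is negative near
$-\infty$ and positive near $+\infty$. At its largest zero, one has $W'=w_*'$
and $0<-W''\le-w_*''$, so that $H[W]\ge\az QL$ at this point. By Lemma
\ref{lem:cell}(i), $\Lambda\ge\az QL$.
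\end{proof}

Let now $S=\{s_1,s_2\}$, with rates $R_{12},R_{21}>0$. A belief is represented
by the probability $p\in[0,1]$ of $s_1$, and its drift is
$\beta(p)=(1-p)R_{21}-pR_{12}$. Under {\bf A1}, assumption {\bf A3} means that
$p^*_\infty$ lies strictly between $q_0$ and $q_1$. If $q$ is a smooth vertex
with optimal pair $(x,y)$, let $V(q)$ be the variance of
$g(s_1,a,y)-g(s_2,a,y)$ when $a$ is drawn according to $x$.

\begin{theorem}\label{th:two}
Let $|S|=2$ and assume {\bf A1}--{\bf A3}. At each smooth vertex $q$, the
coefficient in Theorem \ref{th:main} and Corollary \ref{cor} is
\[
\gamma(q)=\az\left(\frac{V(q)^2\,\beta(q)^2}{2\,|u''(q)|}\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
With $l=|q_1-q_0|$, one has $K=l^2|u''(q)|$, $\Sigma=l^2V(q)$ and
$Q=|\beta(q)|/l$. Apply Lemma \ref{lem:airy}.
\end{proof}

Our assumptions imply $u(p^*_\infty)<\cav u(p^*_\infty)$. With two states the
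converse is almost true, as we prove in the appendix.

\begin{proposition}\label{prop:generic}
Let $|S|=2$, and fix $A$, $B$ and an irreducible generator $R$. Among the
payoff functions $g$ such that $u(p^*_\infty)<\cav u(p^*_\infty)$, those which
do not satisfy {\bf A1}--{\bf A3} form a nowhere dense set of Lebesgue measure
zero.
\end{proposition}

\subsection{An explicit example}

We multiply the payoffs of Renault's example by $4$, and give player 1 a third
action. The payoffs in states $s_1$ and $s_2$ are
\[
\begin{pmatrix}4&0\\0&0\\0&0\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}0&0\\0&4\\1&1\end{pmatrix},
\]
and the rates are $R_{12}=3$ and $R_{21}=1$. Then $u(p)=(1-p)\max(4p,1)$,
$\beta(p)=1-4p$ and $p^*_\infty=\frac14$. We may take $\ell=1$ on $[0,1]$. The
vertex $q_0=0$ is sharp. The vertex $q_1=\frac12$ is smooth, with
$x_1=(\frac12,\frac12,0)$, $y_1=(\frac12,\frac12)$, $V=4$, $\beta=-1$ and
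$u''=-8$. Thus $\gamma(\frac12)=\az$. For $p\in[0,\frac12]$, we obtain
\[
\tilde v_n(p)=1+2\az\,\frac{1+rp}{4+r}\,n^{-2/3}+o(n^{-2/3}),\qquad
v_n^\infty=1+\frac\az2\,n^{-2/3}+o(n^{-2/3}).
\]

\subsection{More than two states}

\begin{proposition}
For every $S$, there are action sets $A$ and $B$ and a nonempty open set of
pairs $(g,R)$ which satisfy {\bf A1}--{\bf A3} with all vertices smooth.
\end{proposition}

\begin{proof}
Choose affinely independent points $q_0,\dots,q_d$ in the relative interior of
$\Delta(S)$, with barycenter $\pi$. Let $R_{ss'}=\pi(s')$ for $s\neq s'$, so
that $Q_{ij}=1/(d+1)$. Take $A=\{0,\dots,d\}\times S$, $B=S$ and
\[
g(s,(i,a),b)=\la\delta_a-q_i,\delta_s-\delta_b\ra
-\la\delta_s-q_i,\delta_b-q_i\ra ,
\]
where $\delta_s$ is the Dirac mass at $s$. In $\Gamma(p)$, every action $(i,a)$
yields $-|p-q_i|^2$ against $y=p$. If $p$ is close to $q_i$, player 1 gets this
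amount against every $y$ by choosing $i$ and drawing $a$ according to $2q_i-p$.
So $u(p)\le-\min_i|p-q_i|^2$, with equality near the $q_i$, and {\bf A1} holds
with $\ell=0$.

An optimal $y$ in $\Gamma(q_i)$ satisfies $\la\delta_a-q_i,q_i-y\ra\le0$ for all
$a$. As $q_i$ is interior, this forces $y=q_i$. An optimal strategy of player 1
must then choose $i$, and the same argument shows that it draws $a$ according
to $q_i$. Hence every vertex is smooth.

Let now $(g',\ell')$ be close to $(g,\ell)$, and let $u'$ be the corresponding
non-revealing value. By {\bf M1}, $u'-\ell'$ has a nondegenerate local maximum
near each $q_i$, and it is negative away from these points. The derivative of
the $d+1$ maximal values with respect to $\ell'$ is
$\dot\ell\mapsto-(\dot\ell(q_i))_i$, which is invertible. By the implicit
function theorem, we can choose $\ell'$ so that they all vanish. Thus {\bf A1}
and the smoothness of the vertices persist, and so do the strict inequalities
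in {\bf A3}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

There are three steps. We first bound the payoff of an arbitrary strategy by
means of regular functions. We deduce the upper bound in \eqref{expansion}. We
then obtain the lower bound by magnifying $\tilde v_n$ around a vertex.

Let us fix some notation. Subtracting $\ell(\delta_s)$ from $g(s,\cdot,\cdot)$
changes all total payoffs by
$\sum_k\lambda(1-\lambda)^k\ell(p^*_{k/n})$, which is $v(p)+O(1/n)$ for
$p\in F$, uniformly in $r$. We therefore assume that $\ell=0$, so that $u\le0$,
and $v=0$ on $F$. We set
\[
\ep=n^{-1/3},\qquad \Phi=e^{R^\top/n},\qquad
z^i(p)=\bigl(\alpha_j(p)/\ep\bigr)_{j\ne i},\qquad
\varrho(p)=\min_i|z^i(p)| .
\]
Thus $p=q_i+\ep E_iz^i(p)$. The discount rate only enters our estimates through
$0<\lambda\le r_0\ep^3$, so that they are all uniform in $r\le r_0$. Constants
$c,C>0$ may change from line to line, and never depend on $n$ or $r$. By
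{\bf A3}, $z^i(\Phi p)$ is an affine function of $z=z^i(p)$, with linear part
$I+O(\ep^3)$, and
\begin{equation}\label{drift}
z^i(\Phi p)=z+\ep^2Q_i+O\bigl(\ep^3(1+|z|)\bigr).
\end{equation}
By {\bf A1} and {\bf A2}, there is $\kappa>0$ such that
\begin{equation}\label{quad}
u(p)\le-2\kappa\,\ep^2\varrho(p)^2\qquad\text{on }\Delta(S).
\end{equation}

A \emph{splitting} of $p$ consists of $x\in\Delta(A)$ and of beliefs
$p_a\in\Delta(S)$ with $\sum_ax(a)p_a=p$. Its payoff is
$G=\min_b\sum_ax(a)g(p_a,a,b)$. The function $\tilde v_n$ is concave, and the
dynamic programming principle (see Section 5 of CRRV) reads
\begin{equation}\label{dpp}
\tilde v_n(p)=\max\Bigl\{\lambda G+(1-\lambda)\sum_ax(a)\tilde v_n(\Phi p_a)
\Bigr\},
\end{equation}
where the maximum is over the splittings of $p$. Fix $C_0>0$ such that
$|g(E_i\zeta,a,b)|\le C_0|\zeta|$ for all $i,\zeta,a,b$. If we write
$p_a=p+\ep E_i\zeta_a$, then
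\begin{equation}\label{crude}
G\le\min_bg(p,x,b)+C_0\ep\sum_ax(a)|\zeta_a|,\qquad\text{and}\qquad
\min_bg(p,x,b)\le u(p).
\end{equation}

Given a strategy $\sigma$ of player 1 in $G_n(p)$, let $p_k$ be the law of the
state at stage $k$, conditional on his earlier actions. At stage $k$, the
strategy induces a splitting of $p_k$, with payoff $G_k$, and $p_{k+1}$ is the
image of the posterior by $\Phi$. Player 2 has no influence on the beliefs.
Hence $\sigma$ guarantees exactly
$\underline g(\sigma)=\sum_k\lambda(1-\lambda)^k\E[G_k]$, and
$\tilde v_n(p)=\max_\sigma\underline g(\sigma)$. Let $\mu_\sigma$ be the
mixture of the laws of the $p_k$ with weights $\lambda(1-\lambda)^k$. Since
$\E[p_k]=p^*_{k/n}$ and $\gamma$ is affine,
\begin{equation}\label{mean}
\int\gamma\,d\mu_\sigma=\bar\gamma(p)+O(1/n).
\end{equation}

If $q_i$ is smooth, $H_i$ and $J_i$ are defined with the data
$(K_i,\Sigma_i,Q_i)$. If $q_i$ is sharp, we use the data $K_i=\tau I$,
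$\Sigma_i=C_0^2I$ and $Q_i$, where $\tau>0$ is a parameter to be chosen later.

Finally, define $\chi:\dR\to\dR$ by $\chi''(s)=-(1+|s|)^{-3/2}$,
$\chi'(+\infty)=1$ and $\chi(0)=0$. Then $1\le\chi'\le5$. The function
$X(z)=\sum_j\chi(z_j)$ is regular, and
\begin{equation}\label{curv}
-D^2X(z)\ge(1+|z|)^{-3/2}I .
\end{equation}

\subsection{Step 1: a bound for all strategies}

\begin{proposition}\label{prop:bound}
Let $\eta>0$, and let $W_0,\dots,W_d$ be regular functions such that
$W_0(z)-\eta|z|$ is bounded above. For $Z>0$ and $n$ large, define $\Psi$ on
$\Delta(S)$ by
\[
\Psi(p)=H_i[W_i](z^i(p))\ \text{ if }|z^i(p)|\le Z,\qquad
\Psi(p)=-\kappa\varrho(p)^2\ \text{ if }\varrho(p)>Z .
\]
For every sufficiently large $Z$ there is $n_0$ such that, for $n\ge n_0$,
$p\in F$ and every strategy $\sigma$ in $G_n(p)$,
\[
\ep^{-2}\underline g(\sigma)\le\int\Psi\,d\mu_\sigma+(1+7r_0)\eta .
\]
\end{proposition}

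\begin{proof}
Fix $t\in(0,\eta]$ such that $4t\sum_{j\neq i}Q_{ij}\le\eta/2$ for all $i$. On
the affine hull of $\Delta(S)$, define the concave functions
\[
f(p)=\min_iW_i(z^i(p))
+t\Bigl(\sum_{j=0}^d\chi\bigl(\alpha_j(p)/\ep\bigr)-\chi(1/\ep)\Bigr),
\qquad \hat f(p)=(1-\lambda)f(\Phi p).
\]
We claim that, for every $p\in\Delta(S)$ and every splitting of $p$,
\begin{equation}\label{onestage}
\cE:=G+\sum_ax(a)\hat f(p_a)-f(p)\le\ep^2\bigl(\Psi(p)+\eta\bigr).
\end{equation}
Granting this, apply it at stage $k$, multiply by $\lambda(1-\lambda)^k$, take
expectations and sum. We get
\[
\underline g(\sigma)\le\lambda f(p)+\ep^2\Bigl(\int\Psi\,d\mu_\sigma+\eta\Bigr).
\]
On $F$, one has $\alpha_j\ge0$ and $|z^0|\le1/\ep$, hence $f\le C+6\eta/\ep$.
So $\lambda f(p)\le7r_0\eta\ep^2$ for $n$ large, and the proposition follows.

To prove \eqref{onestage}, choose $i$ such that $z=z^i(p)$ has norm
$\varrho=\varrho(p)$, and write $p_a=p+\ep E_i\zeta_a$. Let
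$h(z')=\hat f(q_i+\ep E_iz')$, let $\xi$ be a supergradient of $h$ at $z$, and
set
\[
\cD(\zeta)=h(z)+\la\xi,\zeta\ra-h(z+\zeta).
\]
This function is convex and nonnegative, and vanishes at $0$. Since
$\sum_ax(a)\zeta_a=0$,
\begin{equation}\label{decomp}
\cE=G-\sum_ax(a)\cD(\zeta_a)+\hat f(p)-f(p).
\end{equation}

\emph{Far from the vertices.} Assume that $\varrho\ge1$. On $\Delta(S)$, both
$|f|$ and the Lipschitz constant of $f$ are at most $C/\ep$, so that
$|\hat f(p)-f(p)|\le C\ep^2$. The function $f-tX\circ z^i$ is concave. By
\eqref{drift} and \eqref{curv}, $h$ is thus strongly concave on the ball of
center $z$ and radius $\varrho$, with modulus $m=c\varrho^{-3/2}$. Together
with the convexity of $\cD$, this gives
\[
\cD(\zeta)\ge\tfrac m2\,|\zeta|\min(|\zeta|,\varrho)\qquad(\zeta\in\dR^d).
\]
Since $\varrho\le C/\ep$, one has $m\varrho/2\ge c\sqrt\ep\ge C_0\ep$ for $n$
large. Therefore $C_0\ep|\zeta|-\cD(\zeta)\le C_0^2\ep^2/2m$ for all $\zeta$.
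By \eqref{quad}, \eqref{crude} and \eqref{decomp},
\[
\cE\le\ep^2\bigl(-2\kappa\varrho^2+C\varrho^{3/2}+C\bigr),
\]
where $C$ does not depend on $Z$. This proves \eqref{onestage} for $\varrho>Z$,
provided $Z$ is large enough.

\emph{Near a vertex.} Fix such a $Z$, and assume that $|z|\le Z$. By
compactness, it is enough to prove \eqref{onestage} for $n$ large along any
sequence of points and splittings for which $n\to\infty$, $i$ is fixed,
$z\to\bar z$ and $x\to\bar x$.

For $j\ne i$, the coordinate of index $i$ of $z^j(q_i+\ep E_iz')$ tends to
$+\infty$ and the other ones are bounded, locally uniformly in $z'$. So $W_j$
tends to $+\infty$ at this point, and the minimum in the definition of $f$ is
attained at $i$. It follows that $z'\mapsto f(q_i+\ep E_iz')$ and $h$ both
converge, in $C^2$ on compact sets, to
\[
\tilde W(z')=W_i(z')+t\Bigl(X(z')-\sum_jz'_j\Bigr).
\]
By the choice of $t$, one has $H_i[\tilde W]\le H_i[W_i]+\eta/2$. By
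\eqref{drift},
\[
\hat f(p)-f(p)=\ep^2\bigl(\la Q_i,D\tilde W(\bar z)\ra+o(1)\bigr).
\]
Let $N=-D^2\tilde W(\bar z)$. In view of \eqref{decomp}, it remains to show
that
\begin{equation}\label{goal}
G-\sum_ax(a)\cD(\zeta_a)\le
\ep^2\bigl(J_i(N)-\tfrac12\la K_i\bar z,\bar z\ra+o(1)\bigr).
\end{equation}
The convex functions $\zeta\mapsto\ep^{-2}\cD(\ep\zeta)$ converge locally
uniformly to the positive definite form $\frac12\la N\zeta,\zeta\ra$. Hence so
do their conjugates. That is, uniformly for bounded $\theta$,
\begin{equation}\label{conj}
\sup_{\zeta\in\dR^d}\bigl\{\ep\la\theta,\zeta\ra-\cD(\zeta)\bigr\}
=\ep^2\bigl(\tfrac12\la N^{-1}\theta,\theta\ra+o(1)\bigr).
\end{equation}
Maximizing over $|\theta|\le C_0$ and using \eqref{crude}, we find
\begin{equation}\label{crude2}
G-\sum_ax(a)\cD(\zeta_a)\le\min_bg(p,x,b)
+\ep^2\bigl(\tfrac12C_0^2\tr N^{-1}+o(1)\bigr).
\end{equation}

If $q_i$ is sharp, then $u(p)\le-c\ep|z|\le-\frac12\ep^2\tau|z|^2$ for $n$
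large, and \eqref{crude2} gives \eqref{goal}. If $q_i$ is smooth and
$\bar x\ne x_i$, the right-hand side of \eqref{crude2} tends to
$\min_bg(q_i,\bar x,b)<0$, and \eqref{goal} holds again. Assume finally that
$q_i$ is smooth and $\bar x=x_i$. Let $y$ be optimal in $\Gamma(p)$, and define
$\theta(a)$ by $\la\theta(a),\zeta\ra=g(E_i\zeta,a,y)$. Then
$\theta(a)\to\theta_i(a)$ by {\bf M1}, and
\[
G\le\sum_ax(a)g(p_a,a,y)\le u(p)+\ep\sum_ax(a)\la\theta(a),\zeta_a\ra .
\]
Here $u(p)=-\ep^2(\frac12\la K_i\bar z,\bar z\ra+o(1))$. Applying \eqref{conj}
to each $\theta(a)$ gives \eqref{goal}, because
$\frac12\sum_ax_i(a)\la N^{-1}\theta_i(a),\theta_i(a)\ra=J_i(N)$.
\end{proof}

\subsection{Step 2: the upper bound}

Let $\eta>0$. By Lemma \ref{lem:cell}(ii), we can choose $\tau$ so large that
$\Lambda(\tau I,C_0^2I,Q_i)<\eta$ at every sharp vertex. Lemma
\ref{lem:cell}(i) then provides functions $W_i$ as in Proposition
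\ref{prop:bound}, with $H_i[W_i]\le\gamma(q_i)+\eta$ for every $i$. Take $Z$
large, with $\kappa Z^2\ge\max_{\Delta(S)}|\gamma|$. Then $\Psi\le\gamma+2\eta$
on $\Delta(S)$ for $n$ large. Proposition \ref{prop:bound} and \eqref{mean}
yield
\[
\ep^{-2}\tilde v_n(p)\le\bar\gamma(p)+(3+7r_0)\eta+O(1/n)\qquad(p\in F).
\]
Since $\eta$ is arbitrary, this is the upper bound in \eqref{expansion}.

\subsection{Step 3: the lower bound}

We let $r\in(0,r_0]$ depend on $n$ in an arbitrary way. Let $L_n$ be the affine
function which agrees with $\tilde v_n$ at the vertices of $F$, and set
\[
f_n=\frac{\tilde v_n-L_n}{\lambda},\qquad
\gamma_n(p)=\frac{L_n(p)-(1-\lambda)L_n(\Phi p)}{\lambda\ep^2}.
\]
The function $f_n$ is concave, vanishes at the vertices, and is therefore
nonnegative on $F$. The function $\gamma_n$ is affine, and
\begin{equation}\label{resolv}
\tilde v_n(p)\ge L_n(p)=\ep^2\sum_{k\ge0}\lambda(1-\lambda)^k
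\gamma_n(p^*_{k/n})\qquad(p\in F).
\end{equation}
As $p^*_{k/n}\in F$, it suffices to prove that
$\liminf_n\gamma_n(q_i)\ge\gamma(q_i)$ for each $i$.

By \eqref{dpp}, every splitting of every $p\in\Delta(S)$ satisfies
\begin{equation}\label{super}
G+(1-\lambda)\sum_ax(a)f_n(\Phi p_a)\le f_n(p)+\ep^2\gamma_n(p).
\end{equation}
In particular, if $p_a=p$ and $x$ is optimal in $\Gamma(p)$,
\begin{equation}\label{nr}
f_n(p)\ge(1-\lambda)f_n(\Phi p)+u(p)-\ep^2\gamma_n(p).
\end{equation}
At $p=q_i$, this gives $\gamma_n(q_i)\ge0$, which settles the case of a sharp
vertex. By \eqref{resolv} and Step 2, one also has
$\gamma_n(p^*_\infty)\le\ep^{-2}\tilde v_n(p^*_\infty)\le C$. Since all
$\alpha_i(p^*_\infty)$ are positive, the sequence $(\gamma_n)$ is bounded.

Fix a smooth vertex $q_i$, and a subsequence along which $\gamma_n(q_i)$ has a
limit $\gamma_\infty$. The concave functions $w_n(z)=f_n(q_i+\ep E_iz)$ are
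defined on any given ball for $n$ large. We show that they have a limit point
$w$ which is admissible in \eqref{cell} and satisfies
$H_i[w]\le\gamma_\infty$ a.e. This implies $\gamma_\infty\ge\gamma(q_i)$, and
completes the proof.

\emph{Compactness.} Given $Z$, choose $T$ such that $TQ_{ij}\ge Z+1$ for all
$j\ne i$. Let $p=q_i+\ep E_iz$ with $|z|\le Z$, and let
$k_n=\lceil T\ep^{-2}\rceil$. By \eqref{drift},
$z^i(\Phi^kp)=z+k\ep^2Q_i+O(\ep)$ for $k\le k_n$. Hence
$u(\Phi^kp)\ge-C\ep^2$ for these $k$, and $\Phi^{k_n}p\in F$ for $n$ large.
Iterating \eqref{nr} $k_n$ times gives $w_n(z)\ge-C$. Since $w_n(0)=0$,
concavity gives $w_n(z)\le-w_n(-z)\le C$. Along a further subsequence, $w_n$
thus converges locally uniformly to a concave function $w$ on $\dR^d$.

This function is nonnegative on $[0,\infty)^d$. For $e\in[0,\infty)^d$ and
$s\in(0,1)$, it follows that
$w((1-s)z+e)\ge(1-s)w(z)+sw(e/s)\ge(1-s)w(z)$. Letting $s\to0$ shows that $w$
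is nondecreasing.

\emph{The limit inequality.} Let $w$ have a second order expansion at $\bar z$.
Let $\delta>0$ and $N=-D^2w(\bar z)+\delta I$. Let $\psi$ be a quadratic
function with Hessian $-N$ and $D\psi(\bar z)=Dw(\bar z)$. Then $w-\psi$ has a
strict local minimum at $\bar z$. So $w_n-\psi$ attains its minimum over a
fixed small ball around $\bar z$ at points $z_n\to\bar z$.

Set $p=q_i+\ep E_iz_n$ and $\xi_a=N^{-1}\theta_i(a)$. The matrix
$\bigl(g(p+\ep^2E_i\xi_a,a,b)\bigr)_{a,b}$ converges to that of $\Gamma(q_i)$.
By {\bf M1} and {\bf M2}, the optimal strategy $x$ of player 1 in this matrix
tends to $x_i$, and its value is
\[
u(p)+\ep^2\sum_ax_i(a)\la\theta_i(a),\xi_a\ra+o(\ep^2).
\]
The mean $\bar\xi=\sum_ax(a)\xi_a$ tends to $0$. Hence $x$ and the beliefs
$p_a=p+\ep^2E_i(\xi_a-\bar\xi)$ form a splitting of $p$, with payoff
\[
G=\ep^2\bigl(2J_i(N)-\tfrac12\la K_i\bar z,\bar z\ra+o(1)\bigr).
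\]
By \eqref{drift}, $z^i(\Phi p_a)=z_n+\ep(\xi_a-\bar\xi)+\ep^2Q_i+O(\ep^3)$. The
terms of order $\ep$ have mean zero under $x$, so that
\begin{align*}
\sum_ax(a)f_n(\Phi p_a)-f_n(p)
&\ge\sum_ax(a)\psi\bigl(z^i(\Phi p_a)\bigr)-\psi(z_n)\\
&=\ep^2\bigl(\la Q_i,Dw(\bar z)\ra-J_i(N)+o(1)\bigr).
\end{align*}
We insert the last two estimates in \eqref{super}, where
$\lambda f_n(\Phi p_a)=O(\ep^3)$ and $\gamma_n(p)\to\gamma_\infty$. In the
limit,
\[
J_i(N)+\la Q_i,Dw(\bar z)\ra-\tfrac12\la K_i\bar z,\bar z\ra\le\gamma_\infty .
\]
Letting $\delta\to0$ gives $H_i[w](\bar z)\le\gamma_\infty$. \qed

\section{Fluctuations of the belief}\label{sec:law}

We return to two states. We show that a strategy which earns the correction
term has no freedom left in the way it spreads the belief around a smooth
vertex. Let $Y$ be a random variable with density proportional to $\Ai^2$ on
$(-\az,\infty)$.

\begin{theorem}\label{th:law}
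Let $|S|=2$, assume {\bf A1}--{\bf A3}, and let $q_i$ be a smooth vertex. Fix
$r>0$ and $p\in F$. For each $n$, let $\sigma_n$ be a strategy that guarantees
$\tilde v_n(p)-o(n^{-2/3})$ in $G_n(p)$, and let $(p_k)$ be the induced
beliefs. For every continuous function $\phi$ with compact support,
\[
\sum_{k\ge0}\lambda(1-\lambda)^k\,\E\bigl[\phi\bigl(n^{1/3}(p_k-q_i)\bigr)\bigr]
\longrightarrow m_i\,\E\left[\phi\left(
\Bigl(\frac{2V(q_i)\beta(q_i)}{u''(q_i)^2}\Bigr)^{1/3}
\frac{\Ai'(Y)}{\Ai(Y)}\right)\right],
\]
where $m_i=\int_0^\infty re^{-rt}\alpha_i(p^*_t)\,dt$ and the cube root is the
real one.
\end{theorem}

\begin{proof}
We keep the notation of Section \ref{sec:proof}, and write
$\mu_n=\mu_{\sigma_n}$. By Theorem \ref{th:main},
$\ep^{-2}\underline g(\sigma_n)\to\bar\gamma(p)$. Let $\nu$ be a vague limit
point of the images of $\mu_n$ by $z^i$.

\emph{The mass of $\nu$.} Proposition \ref{prop:bound}, applied with fixed
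$\eta$, $W_0$, $W_1$ and $Z$, shows that $\int\varrho^2d\mu_n$ is bounded. So
$\mu_n(\varrho>Z')\le C/Z'^2$ for every $Z'$. On $\{\varrho\le Z'\}$, the
function $\alpha_i$ differs by $O(\ep Z')$ from the indicator of
$\{|z^i|\le Z'\}$. Since $\int\alpha_i\,d\mu_n\to m_i$, the mass of $\nu$ is
$m_i$.

\emph{An equation for $\nu$.} Let $w_*$ be given by Lemma \ref{lem:airy} for
the data $(K_i,\Sigma_i,Q_i)$, and set $\omega=\Sigma_i/(2w_*''^{\,2})$. Let
$\psi$ be such that $\psi'$ is $C^\infty$ with compact support, and set
$\cL\psi=\omega\psi''+Q_i\psi'$. For $|s|$ small, $w_*+s\psi$ is concave and
nondecreasing, and
\[
H_i[w_*+s\psi]\le\gamma(q_i)+s\cL\psi+Cs^2 .
\]
Given $\eta>0$, we obtain $W_i$ by applying Lemma \ref{lem:cell}(i) to this
inequality. At the other vertex we proceed as in Step 2. For $Z$ and $n$ large,
\[
\Psi\le\gamma+s\,(\cL\psi)\circ z^i+Cs^2+2\eta\qquad\text{on }\Delta(S).
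\]
We apply Proposition \ref{prop:bound} and \eqref{mean}, let $n\to\infty$, and
then let $\eta\to0$. This yields $0\le s\int\cL\psi\,d\nu+Cs^2$. As $s$ may
have either sign, $\int\cL\psi\,d\nu=0$. In other words,
$(\omega\nu)'=Q_i\nu$ in the sense of distributions. Since $\omega$ is smooth
and positive, this equation determines $\nu$ up to a constant factor.

\emph{Identification.} With the notation of the proof of Lemma
\ref{lem:airy}, let $\nu_*$ be the image of $\varphi(y)^2dy$ by $\zeta$. At
$z=\zeta(y)$, its density is $\varphi(y)^2/|\zeta'(y)|$, and
$\omega(z)=\frac12\Sigma_i\zeta'(y)^2$. By \eqref{airyid}, the product of these
two quantities is $Q_i\nu_*((-\infty,z])$. So $\nu_*$ solves the same equation,
and $\nu/m_i$ is the law of
\[
\bigl(2\Sigma_iQ_i/K_i^2\bigr)^{1/3}\,\Ai'(Y)/\Ai(Y).
\]
Finally, let $l=q_{1-i}-q_i$. Then $n^{1/3}(p_k-q_i)=l\,z^i(p_k)$, while
$K_i=l^2|u''(q_i)|$, $\Sigma_i=l^2V(q_i)$ and $Q_i=\beta(q_i)/l$. The result
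follows.
\end{proof}

\appendix
\section{Technical results}

\subsection{Proof of Lemma \ref{lem:cell}}

Write $k(z)=\frac12\la Kz,z\ra$. By \eqref{curv}, $H[X]$ is bounded above.
Hence $\Lambda<\infty$. Note that $J$ is convex, and nonincreasing for the
order of symmetric matrices. In particular $H$ is convex in $w$.

\medskip
(i) Let $c_0=\sup|\phi|$, so that $0\le\la Q,Dw\ra\le k+c_0$ a.e. Fix
$t\in(0,1)$ such that $t\sup(H[X]-\phi)\le\eta/2$ and $5t\sqrt d\le\eta$. By
\eqref{curv}, there is $Z$ such that
\begin{equation}\label{outside}
t^{-1}J(-D^2X)+t\la Q,DX\ra+(1-t)(k+c_0+1)-k\le\phi\qquad\text{for }|z|\ge Z.
\end{equation}

We first truncate $w$. Let $M=c_0+\max_{|z|\le Z+1}k(z)$, and let $w_1$ be the
infimum of the affine majorants of $w$ whose slope lies in the compact convex
set $P=\{y\in[0,\infty)^d:\la Q,y\ra\le M\}$. At almost every point of the
ellipsoid $\{k+c_0\le M\}$, the tangent plane of $w$ is such a majorant. So
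$w_1=w$ on this ellipsoid. Moreover $Dw_1\in P$ a.e., and therefore
$\la Q,Dw_1\ra\le k+c_0$ a.e. on $\dR^d$. Let $w_2$ be the minimum of $w_1$ and
of the constant $\max_{|z|\le Z+1}w$. This function is concave, nondecreasing,
Lipschitz and bounded above. It equals $w$ for $|z|\le Z+1$, and
$\la Q,Dw_2\ra\le k+c_0$ a.e.

Let next $w_3=w_2*\vartheta$, where $\vartheta$ is an even smooth probability
density with small support. The difference $k*\vartheta-k$ is a small constant,
so that $\la Q,Dw_3\ra\le k+c_0+1$ everywhere. The singular part of the
distributional Hessian of a concave function is negative semidefinite. Hence
$-D^2w_3\ge(-D^2w_2)*\vartheta$, where $D^2w_2$ is the a.e. Hessian. If the
support of $\vartheta$ is small enough, Jensen's inequality gives
\[
H[w_3]\le\phi*\vartheta+k*\vartheta-k\le\phi+\eta/2\qquad\text{for }|z|\le Z.
\]

The function $W=(1-t)w_3+tX$ is regular, and $W(z)\le C+\eta|z|$. For
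$|z|\le Z$, one has $H[W]\le\phi+\eta$ by convexity. For $|z|\ge Z$, the
inequality $-D^2W\ge-tD^2X$ and \eqref{outside} give $H[W]\le\phi$.

\medskip
(ii) Replacing $K$ by $\tau K$ and $w(z)$ by $\tau^{-1}w(\tau^{2/3}z)$
multiplies $\esssup H[w]$ by $\tau^{-1/3}$. This proves the scaling relation.

Let now $W$ be regular, with $H[W]\le m$. Then $m\ge H[W](0)>0$, and
$\partial_1W(0)\le Cm$. On the segment $\{se_1:0\le s\le\sqrt m\}$, one has
$J(-D^2W)\le Cm$, hence $-\partial_{11}W\ge1/(Cm)$. Here $C$ only depends on
$(K,\Sigma,Q)$. As $\partial_1W$ remains positive, integration along the
segment gives $\sqrt m/(Cm)\le Cm$. So $m$ is bounded away from zero, and
$\Lambda>0$ by (i). \qed

\subsection{Proof of Proposition \ref{prop:generic}}

Write $\pi=p^*_\infty$. If $u(\pi)<\cav u(\pi)$, then $\cav u$ coincides near
$\pi$ with an affine function $\ell_g\ge u$. The contact set $\{u=\ell_g\}$ has
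points on both sides of $\pi$. If {\bf A1}--{\bf A3} do not hold, we are in one
of three cases.
\begin{itemize}
\item[(a)] There are at least three contact points.
\item[(b)] There are exactly two, $q$ and $q'$. The point $q$ is not sharp, and
either $q\in\{0,1\}$ or $\Gamma(q)$ has several optimal pairs.
\item[(c)] There are exactly two. One of them is a point $q\in(0,1)$ such that
$\Gamma(q)$ has a unique optimal pair and $u''(q)=0$.
\end{itemize}
Each case defines a semialgebraic set of payoff functions, so it is enough to
show that these sets have empty interior. We use standard facts on
semialgebraic sets, see Bochnak, Coste and Roy (1998). In particular,
$g\mapsto\ell_g$ is differentiable on a dense open subset of its domain.

We begin with two remarks. First, a pair $(x,y)$ cannot be optimal at two
contact points on opposite sides of $\pi$. It would be optimal between them,
and we would have $u(\pi)=\ell_g(\pi)$.

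Second, let $g$ be a point of differentiability, and let $\dot\ell$ be the
derivative of $\ell_g$ in the direction $\dot g$. At each contact point $q$
there is an optimal pair $(x,y)$ such that
\begin{equation}\label{envelope}
\dot\ell(q)=\dot g(q,x,y)\qquad\text{for all }\dot g .
\end{equation}
Indeed, fix an optimal $x$. The inequality $\ell_g(q)\ge u(q)$ persists under
perturbation, so {\bf M2} gives $\dot\ell(q)\ge\min_y\dot g(q,x,y)$, where $y$
ranges over the compact convex set of optimal strategies. Since $\dot\ell(q)$
is linear in $\dot g$, the separation theorem yields \eqref{envelope}.

\medskip
\emph{Case (a).} Let $g$ be a point of differentiability. Let $q<\pi<q'$ be the
extreme contact points, with pairs $(x,y)$ and $(x',y')$ as in
\eqref{envelope}, and let $\hat q$ be a third contact point. Take
$\dot g(p,\cdot,\cdot)=(p-\hat q)E$, where $E$ is any matrix. Then
$\dot\ell(\hat q)=0$, so that the slope of $\dot\ell$ is equal both to
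$x^\top Ey$ and to $x'^\top Ey'$. As $E$ is arbitrary, $(x,y)=(x',y')$. This
contradicts the first remark.

\medskip
\emph{Case (b).} Suppose that this case holds on an open set. Since $q$ is not
sharp, a one-sided derivative of $u$ at $q$ equals the slope of $\ell_g$. By
{\bf M1}, the matrices with several optimal pairs lie in the zero set of a
nonzero polynomial $\mathcal P$. After shrinking the open set, we may assume
the following. The map $g\mapsto\ell_g$ is differentiable. The real roots of
$p\mapsto p(1-p)\mathcal P(g(p,\cdot,\cdot))$ are finitely many continuous
functions of $g$ that never meet, and $q$ is a fixed one of them. The
derivative in question is always on the same side, say the right one; the other
side is symmetric.

Replace $g(p,\cdot,\cdot)$ by $g(p,\cdot,\cdot)+(p-q)E$, with $E$ small. The
game $\Gamma(q)$ is unchanged. So $q$ is still a root, and is still the contact
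point under consideration. By \eqref{envelope} at $q$ and $q'$, the slope of
$\ell_g$ has derivative $E\mapsto x'^\top Ey'$, where $(x',y')$ is optimal at
$q'$. On the other hand, this slope is the right derivative of $u$ at $q$. By
{\bf M2}, it equals
\[
\max_x\min_y\ x^\top(M+E)y,\qquad M=g(s_1,\cdot,\cdot)-g(s_2,\cdot,\cdot),
\]
where $x$ and $y$ range over the polytopes of optimal strategies in
$\Gamma(q)$. This is the value of a matrix game played on the extreme points of
these polytopes. By {\bf M2} and separation, as above, its derivative is
$E\mapsto x^\top Ey$ for some pair $(x,y)$ that is optimal at $q$. Hence
$(x,y)=(x',y')$, again a contradiction.

\medskip
\emph{Case (c).} The function $u-\ell_g$ is analytic near $q$ and has a strict
local maximum there. So $u''(q)=u'''(q)=0$, and $u$ is not affine near $q$. We
show that the pairs $(g,q)$ with these properties, and with a unique optimal
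pair in $\Gamma(q)$, form a set of codimension at least two. Its projection on
the variable $g$ then has empty interior.

We use as coordinates $q$, the matrix of $\Gamma(q)$, and the matrix $M$
defined above. Fix the first two, and let $(x,y)$ be the optimal pair. Let $U$
and $U'$ be the spaces of vectors with zero sum carried by the supports of $x$
and $y$. Let $\Gamma_0$ and $M_0$ be the restrictions to $U\times U'$ of the
bilinear forms $\Gamma(q)$ and $M$. The form $\Gamma_0$ is nondegenerate, since
otherwise $y$ would not be unique by {\bf M1}. Let $e$ and $e'$ be the
restrictions of the linear forms $My$ and $x^\top M$ to $U$ and $U'$. Solving
the indifference equations gives, for $t$ small,
\[
u(q+t)=u(q)+t\,x^\top My-t^2\,e'^\top(\Gamma_0+tM_0)^{-1}e .
\]
Our conditions therefore imply
\[
e\ne0,\qquad e'\ne0,\qquad e'^\top\Gamma_0^{-1}e=0,\qquad
e'^\top\Gamma_0^{-1}M_0\Gamma_0^{-1}e=0 .
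\]
The first equation is a nontrivial condition on $(e,e')$. Given $e,e'\neq0$,
the second one is a nontrivial linear condition on $M_0$. Since
$M\mapsto(e,e',M_0)$ is linear and onto, the codimension is at least two. \qed

\end{document}
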